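# Intractability of the Exact Recovery Condition of Orthogonal Matching Pursuit with One Extra Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Orthogonal matching pursuit (OMP) recovers all signals on a given support of size $K$ without a wrong selection if and only if Tropp's exact recovery condition (ERC) holds. This condition can be checked in polynomial time, and it survives the deletion of columns. In this paper, we ask whether such a criterion exists when OMP may perform more than $K$ iterations. In the first part, we show that wrong selections can be indispensable. We give a matrix on which OMP recovers every $K$-sparse signal within $K+2$ iterations, yet never recovers a certain $2$-sparse signal once one column is deleted. In the second part, we show that deciding whether OMP makes at most one wrong selection on a given support is coNP-complete. It is even NP-hard to distinguish recovery of all $K$-sparse signals within $K+1$ iterations from failure on the given support after any number of iterations. This holds for coherence at most $1/(2K-K^\gamma)$, for every fixed $\gamma\in(0,1)$. Under the exponential time hypothesis, $K^\gamma$ cannot be replaced by $K^{o(1)}$.

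**Index Terms**—Sparse recovery, orthogonal matching pursuit (OMP), exact recovery condition (ERC), mutual coherence, restricted isometry property (RIP), computational complexity

## I. INTRODUCTION

A basic task in compressive sensing is to reconstruct a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from the measurements

$$\mathbf y=\Phi\mathbf x,\tag{1}$$

where the sensing matrix $\Phi\in\mathbb R^{m\times n}$ has unit $\ell_2$-norm columns $\phi_i$. The OMP algorithm starts from $T^0=\emptyset$, $\mathbf x^0=\mathbf 0$ and $\mathbf r^0=\mathbf y$. While $\mathbf r^{k-1}\ne\mathbf 0$, it performs the following steps.

- Choose an index $t^k$ maximizing $|\langle\phi_i,\mathbf r^{k-1}\rangle|$, and put $T^k=T^{k-1}\cup\{t^k\}$.
- Let $\mathbf x^k$ minimize $\|\mathbf y-\Phi\mathbf v\|_2$ over the vectors $\mathbf v$ supported in $T^k$.
- Put $\mathbf r^k=\mathbf y-\Phi\mathbf x^k$.

We call an execution with any resolution of ties a *run*, and write $T^f$ for its final index set. A nonzero residual has nonzero correlation with some column, so the selected columns are always linearly independent. Also, $\mathbf x^f=\mathbf x$ whenever the columns indexed by $\operatorname{supp}(\mathbf x)\cup T^f$ are independent. For an index set $T$, the worst-case number of wrong selections is

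$$E(\Phi,T)=\max|T^f\setminus T|,\tag{2}$$

where the maximum is over all runs on all $\mathbf x$ with $\operatorname{supp}(\mathbf x)\subseteq T$.

The case of no wrong selection is well understood. Tropp [1] showed that if $\Phi_T$ has full column rank, then $E(\Phi,T)=0$ if and only if

$$\max_{j\notin T}\|\Phi_T^\dagger\phi_j\|_1<1.\tag{3}$$

The known guarantees for $K$ iterations are sufficient conditions for this ERC. They include $\mu<1/(2K-1)$ [1], $\delta_{K+1}<1/\sqrt{K+1}$ [2], and the condition

$$\sqrt K\,\theta_{K,1}+\delta_K<1\tag{4}$$

of Wang and Shim [3]. Here $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ is the coherence, $\delta_K=\max_{|S|\le K}\|\Phi_S'\Phi_S-\mathbf I\|_2$ is the isometry constant, and $\theta_{K,1}=\max_{|S|\le K,\,j\notin S}\|\Phi_S'\phi_j\|_2$ is the restricted orthogonality constant.

In the same paper, Wang and Shim study a second scenario, in which OMP continues past $K$ iterations and the final least squares step removes the wrong indices. They obtain recovery within $6K$ iterations when an isometry constant of order about $8.93K$ is below $0.03248$. This line of work goes back to Zhang [4], and the count was later reduced to $\lceil2.8K\rceil$ [5]. Plumbley [6] had observed that delayed recovery also follows from the ERC for a superset of $T$. Soussen *et al.* [7] and Herzet *et al.* [8] characterized success from a *prescribed* set of selected indices, leaving aside which sets containing wrong indices are actually reached. None of these results is an exact criterion for the second scenario.

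Placing the two scenarios of [3] side by side thus raises a question: is there an analogue of (3) behind the second one? We show that both useful features of (3) are lost (see Table I).

- In the first part of this paper, we show that recovery with extra iterations can be destroyed by deleting a column outside the support (**Theorem 2.1**). Hence no condition that passes to column submatrices, as upper bounds on $\mu$, $\delta$ and $\theta$ do, can be exact.
- In the second part, we show that no exact criterion is checkable in polynomial time unless P = NP.
  - Telling $K+1$ iterations from permanent failure is NP-hard just beyond the coherence bound (**Theorem 3.1**).
  - Under the RIP, the worst-case iteration count is hard even to approximate (**Theorem 3.2**).
  - The coherence range in Theorem 3.1 is essentially optimal (**Theorem 3.10**).

**TABLE I.** The property $E(\Phi,T)\le s$ for a given support $T$

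| | $s=0$ [1] | any fixed $s\ge1$ |
|---|---|---|
| Complexity of testing | polynomial | coNP-complete |
| Survives deletion of columns outside $T$ | yes | no |

The closest hardness results concern finding sparsest solutions [9] and certifying the RIP or the null space property [10], [11]. Those problems involve a search over exponentially many supports. Here the support is part of the input, and the difficulty comes from the order of the selections. Three ingredients of our constructions are borrowed: exact cover problems as a source of hardness [9], wrong columns correlated equally with the support columns [12], and negatively equiangular systems [8], [13]. To our knowledge, the question above has not been treated before.

Section II treats the deletion of a column, Section III the complexity, and Section IV concludes the paper.

We use the following notation. $\Phi_S$ and $\mathbf x_S$ are restrictions to an index set $S$, a prime denotes transposition, and $\dagger$ the pseudoinverse. $\mathbf P_S$ is the projection onto $\operatorname{span}(\Phi_S)$, and $\mathbf P_S^\perp=\mathbf I-\mathbf P_S$. The all-ones vector is $\mathbf 1$. A *regular simplex* is a family of $L$ vectors with a common squared norm $\rho>0$ and pairwise inner products $-\rho/(L-1)$. These vectors sum to zero, and the Gram matrix of any $k$ of them has least eigenvalue $\rho(L-k)/(L-1)$.

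## II. PERFECT RECONSTRUCTION THAT DEPENDS ON A WRONG INDEX

### A. Deleting One Column

*Theorem 2.1:* For every $K\ge2$ there is a matrix $\Phi\in\mathbb R^{(50K+1)\times(50K+3)}$ with unit columns such that

1. every run of OMP recovers every $K$-sparse signal within $K+2$ iterations;
2. after one column is deleted, there is a $2$-sparse signal for which no run ever selects a support index.

*Proof:* Let $L=25K$ and $\tau=1/L$. We work in $\mathbb R^3\oplus\mathbb R^{L-1}\oplus\mathbb R^{L-1}$. With $\mathbf e_1,\mathbf e_2,\mathbf e_3$ the standard basis of the first summand, put

$$\mathbf u=\tau\mathbf e_1,\qquad\phi_{1,2}=\mathbf u\pm\sqrt{1-\tau^2}\,\mathbf e_3,\qquad\phi_0=\tfrac35\mathbf e_1+\tfrac45\mathbf e_2,\qquad\mathbf a_\pm=\tfrac34\mathbf u\pm\tfrac54\tau\phi_0.$$

Thus $\mathbf a_+=\tau(\frac32\mathbf e_1+\mathbf e_2)$ and $\mathbf a_-=-\tau\mathbf e_2$. The other columns, which we call *traps*, form two groups $W_\pm$ of size $L$:

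$$\phi_j=\mathbf a_\pm+\mathbf p_j,\qquad j\in W_\pm.$$

The $\mathbf p_j$ of each group form a regular simplex in their own copy of $\mathbb R^{L-1}$, with squared norm $\rho_\pm=1-\|\mathbf a_\pm\|_2^2>0.99$.

We first prove 1). Let $S=\operatorname{supp}(\mathbf x)$, and suppose inductively that $T^k\subseteq S\cup\{0,1,2\}$. Write $\Delta=\mathbf x-\mathbf x^k$, $\mathbf r=\Phi\Delta$ and $\ell=\|\Phi'\mathbf r\|_\infty>0$. Since $\mathbf u=(\phi_1+\phi_2)/2$, we have $|\langle\mathbf a_\pm,\mathbf r\rangle|\le0.8\ell$. Hence $|\langle\mathbf p_j,\mathbf r\rangle|\le1.8\ell$ for every trap. Within one group,

$$\langle\mathbf p_j,\mathbf r\rangle=\rho_\pm\Big(\Delta_j-\frac1{L-1}\sum_{i\in W_\pm\setminus\{j\}}\Delta_i\Big).\tag{5}$$

Let $D$ be the largest $|\Delta_j|$ in the group. At most $K$ of these entries are nonzero, so (5) gives $\rho_\pm D(L-K)/(L-1)\le1.8\ell$. In particular $D<2\ell$. For a trap $j\notin S$, (5) now yields

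$$|\langle\phi_j,\mathbf r\rangle|\le0.8\ell+\frac{1.8K}{L-K}\,\ell<\ell,$$

so $j$ is not selected. This completes the induction.

If $S$ misses $\{0,1,2\}$ and $T^k\subseteq S$, then also $|\langle\phi_i,\mathbf r\rangle|\le K\cdot2\ell\cdot2\tau<\ell$ for $i=0,1,2$, and no wrong index is ever selected. In all cases, therefore, $|T^f|\le K+2$. The columns indexed by $S\cup\{0,1,2\}$ are independent, so $\mathbf x^f=\mathbf x$.

For 2), delete $\phi_0$ and take $\mathbf y=\mathbf e_1=(\phi_1+\phi_2)/(2\tau)$. Suppose that the first $k$ selections are traps and that the residual $\mathbf r$ is nonzero. Since $\mathbf r\perp\mathbf e_3$, both support columns have correlation $\langle\mathbf u,\mathbf r\rangle=\tau\|\mathbf r\|_2^2\in(0,\tau]$. We consider two cases.

- $k>L/2$: The traps sum to $\frac32L\mathbf u$, and fewer than $\frac32L$ of them are unselected. One of these has correlation greater than $\langle\mathbf u,\mathbf r\rangle$.
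- $k\le L/2$: The Gram matrix of the selected traps is at least $\mathbf I/3$, so $\|\mathbf y-\mathbf r\|_2^2\le3k(3\tau/2)^2\le27/(8L)<1/13$. The mean correlation over $W_+$ is then
$$\langle\mathbf a_+,\mathbf r\rangle\ge\tfrac32\tau-\tfrac{\sqrt{13}}2\,\tau\,\|\mathbf y-\mathbf r\|_2>\tau.$$

In both cases the next selection is again a trap. $\blacksquare$

### B. Relation to the Previous Conditions

Part 1) uses the mechanism noticed in [6], namely that OMP stays inside a slightly enlarged support. Part 2) shows that the enlargement can be essential. The wrong column $\phi_0$ removes the direction that would otherwise lead OMP into the traps.

*Corollary 2.2:* Let $K\ge2$ and allow any number of iterations that is at least $K+2$. No condition on $\Phi$ that is inherited by its column submatrices is equivalent to the recovery of all $K$-sparse signals by OMP.

Corollary 3.9 gives a counterpart for $K+1$ iterations.

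## III. COMPLEXITY OF CERTIFYING PERFECT RECONSTRUCTION

In this section, an input is a rational matrix $\Phi$ with unit columns together with an index set $T$ of size $K$. Our main result is the following.

*Theorem 3.1:* Fix $0<\gamma<1$. On inputs with

$$\mu\le\frac1{2K-K^\gamma},\tag{6}$$

it is NP-hard to distinguish the following two cases.

- (a) $E(\Phi,S)\le1$ for all $|S|\le K$, and every run recovers every $K$-sparse signal within $K+1$ iterations.
- (b) There is a nonempty open set of signals in $\mathbb R^T$ that no run recovers, whatever the number of iterations.

Since $\delta_K\le(K-1)\mu$ and $\theta_{K,1}\le\sqrt K\mu$, these inputs satisfy $\sqrt K\theta_{K,1}+\delta_K\le1+K^{\gamma-1}$. The hardness thus begins immediately beyond (4). It persists for well-conditioned matrices, on which OMP always succeeds in the end.

*Theorem 3.2:* Let $s=s(K)$ be an integer computable in time polynomial in $K$, with $1\le s<K$ for all large $K$. On inputs with $n=K+s+1$ and

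$$\delta_n\le2\sqrt{(s+1)/K},\tag{7}$$

it is NP-hard to distinguish the following two cases.

- (a) $E(\Phi,T)\le1$, and every run recovers every signal supported in $T$ within $K+1$ iterations.
- (b) Some signal supported on $T$ needs $K+s+1$ iterations in every run.

For $s=1$, only two columns lie outside $T$. Appendix C shows that both theorems also hold for matrices padded so that $m\le2n^{2/3}$, with $\delta_{9K}$ in place of $\delta_n$. The choice $s+1=\lfloor K/4000\rfloor$ then gives $\delta_{9K}<0.03248$. So even under the hypothesis of [3], the worst-case iteration count on a given support has no polynomial-time approximation scheme unless P = NP.

*Corollary 3.3:* For every fixed $s\ge1$, deciding whether $E(\Phi,T)\le s$ is coNP-complete.

*Proof:* Hardness follows from the reduction for Theorem 3.2. For membership, note that $t^1,\dots,t^k$ begins a run on some signal supported in $T$ if and only if, for some signs $\varsigma_i$, the system

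$$\varsigma_i\langle\phi_{t^i},\mathbf P^\perp_{T^{i-1}}\Phi_T\mathbf x_T\rangle\ge\max\big\{1,\|\Phi'\mathbf P^\perp_{T^{i-1}}\Phi_T\mathbf x_T\|_\infty\big\},\quad i=1,\dots,k,\tag{8}$$

has a solution $\mathbf x_T$. This is a linear program of polynomial size. A feasible signed sequence with $s+1$ indices outside $T$ therefore certifies $E(\Phi,T)>s$. $\blacksquare$

### A. Preliminaries

We reduce from positive one-in-three satisfiability [14, Problem LO4]. Given a zero-one matrix $\mathbf A_0$ with three ones in each row, it is NP-complete to decide whether $\mathbf A_0\xi=\mathbf 1$ has a zero-one solution. Put

$$\mathbf A=\begin{bmatrix}\mathbf A_0&\mathbf 0\\\mathbf I&\mathbf I\end{bmatrix}\in\{0,1\}^{R\times N}.$$

The lower rows force every solution of $\mathbf A\xi=\mathbf 1$ in $\{0,\pm1\}^N$ to lie in $\{0,1\}^N$. Such a solution exists exactly when the original instance has one. In that case we call $\mathbf A$ *solvable*.

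Fix an integer $\omega\ge7$. Let $h>R+N$ be an integer that is also larger than a suitable constant, and set

$$M=2h^\omega,\qquad\epsilon=M^{-4},\qquad\sigma=\frac{2\epsilon}{h^2},\qquad\eta=\frac\epsilon{h^3},\qquad L=\frac{h^5}\epsilon.\tag{9}$$

The symbols $O$ and $o$ refer to $h\to\infty$. They are uniform in $\mathbf A$ and apply to vectors entrywise. Let $\kappa$ be either $0$ or $1-h^2/M$, and put

$$\mu_0=\frac1{M+\kappa(M-1)},\qquad\nu=\kappa\mu_0.$$

There are four kinds of indices: a *core* $C$ of size $M$, *variables* $V=\{v_1,\dots,v_N\}$, *guards* $G=\{g_0,\dots,g_N\}$, and *traps* $W$ with $|W|=L$. We put

$$J=V\cup G\cup W,\qquad T=C\cup V,\qquad K=M+N.$$

Define a matrix $\mathbf B_0$ with $h$ rows, acting on $\beta\in\mathbb R^J$, by

$$\mathbf B_0\beta=\big(\mathbf A\beta_V-\beta_{g_0}\mathbf 1;\ \beta_{g_1},\dots,\beta_{g_N};\ \mathbf 0\big).\tag{10}$$

Stack $M/(2h)$ copies of $\mathbf B_0$ and as many copies of $-\mathbf B_0$ to obtain a matrix $\mathbf B$ with rows indexed by $C$. Its entries lie in $\{0,\pm1\}$ and its rows have $\ell_1$-norm at most $4$. Each column $\mathbf b_j$ has zero sum, and $\mathbf b_j=\mathbf 0$ for traps.

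The core columns of $\Phi$ are unit vectors with pairwise inner products $-\nu$. Their Gram matrix has the positive eigenvalues $M\mu_0$ (on $\mathbf 1$) and $1+\nu$ (on $\mathbf 1^\perp$). Their mean $\mathbf u$ satisfies $\langle\mathbf u,\phi_c\rangle=\|\mathbf u\|_2^2=\mu_0$ for $c\in C$. For $j\in J$, let

$$\phi_j=\lambda_j\mathbf u+\epsilon\Phi_C\mathbf b_j+\mathbf p_j,\qquad\lambda_j=\begin{cases}1/h,&j\in V,\\1+2\sigma,&j=g_0,\\1+2\eta,&j\in G\setminus\{g_0\},\\1+\eta,&j\in W.\end{cases}\tag{11}$$

The vectors $\mathbf p_j$ are orthogonal to the core columns, and $\rho_j=\|\mathbf p_j\|_2^2=1-O(1/M)$ is chosen to make $\phi_j$ a unit vector. They are mutually orthogonal, with two exceptions:

- $\langle\mathbf p_{v_i},\mathbf p_{g_i}\rangle=\sigma$ for $1\le i\le N$;
- the $\mathbf p_j$ with $j\in W$ form a regular simplex.

These prescriptions define a positive semidefinite Gram matrix, so such vectors exist. Up to scaling, the only linear dependence among the columns of $\Phi$ is

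$$\sum_{j\in W}\phi_j=L(1+\eta)\mathbf u.\tag{12}$$

For $c\in C$ and distinct $i,j\in J$, we have

$$\langle\phi_c,\phi_j\rangle=\lambda_j\mu_0+\epsilon(1+\nu)B_{cj},\qquad\langle\phi_i,\phi_j\rangle=\lambda_i\lambda_j\mu_0+O(\epsilon).\tag{13}$$

The Gram matrix of $\Phi$ is rational and has size polynomial in $h$. It determines all runs of OMP, and Appendix C realizes it by a rational matrix in polynomial time.

For a vector $\mathbf r=\Phi\Delta$, we write $\mathbf z=\Phi'\mathbf r$ and $\bar z=\langle\mathbf u,\mathbf r\rangle$, which is the mean of $\mathbf z_C$. Superscripts on $\mathbf r$ carry over to $\mathbf z$ and $\bar z$. By (11),

$$z_j=\lambda_j\bar z+\epsilon\mathbf b_j'\mathbf z_C+\sum_{i\in J}\langle\mathbf p_j,\mathbf p_i\rangle\Delta_i,\qquad j\in J.\tag{14}$$

OMP will be run on a submatrix $\Phi_\Omega$ with $T\subseteq\Omega\subseteq C\cup J$. We need three lemmas. The first describes the effect of a few selections outside the core.

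*Lemma 3.4:* Let $Q\subseteq J$ with $|Q|\le h$, and suppose that $\|\mathbf z_Q\|_\infty\le3$. Write $\mathbf P_Q\mathbf r=\Phi_J\beta$ with $\beta$ supported in $Q$, and put $\tilde{\mathbf z}=\Phi'\mathbf P_Q^\perp\mathbf r$ and $\Lambda=\mu_0\sum_i\lambda_i\beta_i$. Then $\beta_Q=\mathbf z_Q+O(h/M)$, $\Lambda=O(h/M)$, and

$$\tilde{\mathbf z}_C=\mathbf z_C-\Lambda\mathbf 1-\epsilon(1+\nu)\mathbf B\beta,\tag{15}$$

$$\tilde z_j=z_j-\lambda_j\Lambda+O(h\epsilon),\qquad j\in J\setminus Q.\tag{16}$$

In particular, $\tilde z_j=z_j+O(h/M)$ for every $j\notin Q$.

*Proof:* By (13), $\Phi_Q'\Phi_Q-\mathbf I$ has absolute row sums $O(h/M)$. The normal equations $\Phi_Q'\Phi_Q\beta_Q=\mathbf z_Q$ then give the estimates for $\beta$ and $\Lambda$. Substituting (13) into $\tilde{\mathbf z}=\mathbf z-\Phi'\Phi_J\beta$ gives the rest. $\blacksquare$

The second lemma says that a wrong selection requires nearly equal core correlations.

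*Lemma 3.5:* Let $\Delta$ be supported in $U\subseteq\Omega$, where $|U|\le K+1$. Let $\mathbf r=\Phi\Delta$ be scaled so that $\|\mathbf z_\Omega\|_\infty=1$ and $\bar z\ge0$. Suppose that $|z_j|=1$ for some $j\in\Omega\setminus U$. Then

1. $C\subseteq U$, $j\in G\cup W$, and $\|\mathbf z_C-\mathbf 1\|_1=O(M\sigma)=o(1)$;
2. if $j$ is a trap, every guard $g_i\in\Omega\setminus U$ satisfies $i\ge1$ and $v_i\in U$.

*Proof:* See Appendix A. $\blacksquare$

The third lemma says that, once the guards are out of the way, each trap leads to the next.

*Lemma 3.6:* Let $Q=V\cup(\{g_0\}\cap\Omega)$. Suppose that a run on a signal supported in $T$ reaches $T^k=Q$ with

$$\bar z^k\ge\tfrac12,\qquad\mathbf z^k_C=\bar z^k\mathbf 1+O(\epsilon h/M).$$

Then in each of the next $|W\cap\Omega|$ iterations, the unselected traps have strictly larger absolute correlation than all other columns of $\Phi_\Omega$.

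*Proof:* See Appendix B. $\blacksquare$

### B. Proofs of Theorems 3.1 and 3.2

The idea is as follows. When the core correlations are nearly equal, a guard beats the traps, and selecting that guard makes the core correlations unequal. By (10) and (15), they can become equal again only if the variables selected afterwards solve $\mathbf A\xi=\mathbf 1$. The guards $g_1,\dots,g_N$ protect the supports other than $T$.

*Proposition 3.7:* Suppose that $\mathbf A$ is not solvable. If $g_0\in\Omega$, then $E(\Phi_\Omega,T)\le1$. If $G\subseteq\Omega$, then $E(\Phi_\Omega,S)\le1$ for every $S\subseteq\Omega$ with $|S|\le K$.

*Proof:* In the first case put $S=T$. Suppose that a run on a signal supported in $S$ makes its first two selections outside $S$ in iterations $k+1$ and $l+1$, where $k<l$.

Apply Lemma 3.5 to $\mathbf r^k$ with $U=S$. It gives $C\subseteq S$, so $|S\cap J|\le N$. By part 2) of the lemma, $t^{k+1}$ is not a trap. In the first case this is because $g_0\notin S$. In the second, it is because $S$ cannot meet all of the $N+1$ disjoint sets $\{g_0\},\{g_1,v_1\},\dots,\{g_N,v_N\}$. Hence $t^{k+1}$ is a guard $g$.

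Next apply Lemma 3.5 to $\mathbf r^l$ with $U=S\cup\{g\}$. All entries of $\mathbf z^l_C$ are nonzero, so no core index has been selected. Therefore $T^l\subseteq(S\cap J)\cup\{g\}$ and $|T^l|\le h$.

Scale the signal so that $\|\mathbf z^k_\Omega\|_\infty=1$ and $\bar z^k>0$. For $k\le i\le l$, we have $\mathbf r^i=\mathbf P^\perp_{T^i}\mathbf r^k$. By Lemma 3.4, $z^i_j=z^k_j+O(h/M)$ for $j\notin T^i$. Since $\mathbf z^k_C=\mathbf 1+O(M\sigma)$, it follows that $\|\mathbf z^i_\Omega\|_\infty=1+O(h/M)$. Every $j\in T^l\setminus T^k$ attained one of these maxima, and so $|z^k_j|=1+O(h/M)$. On $T^k$, the vector $\mathbf z^k$ vanishes. Lemma 3.4 with $\mathbf r=\mathbf r^k$ and $Q=T^l$ thus gives

$$\beta=\xi+O(h/M),\qquad\xi\in\{0,\pm1\}^J,\quad\xi_g\ne0.\tag{17}$$

Subtracting the mean from (15), we get

$$\epsilon(1+\nu)\mathbf B\beta=(\mathbf z^k_C-\bar z^k\mathbf 1)-(\mathbf z^l_C-\bar z^l\mathbf 1).$$

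By Lemma 3.5, both terms on the right have $\ell_1$-norm $O(M\sigma)$. Since $\|\mathbf B\beta\|_1=(M/h)\|\mathbf B_0\beta\|_1$, we obtain

$$\|\mathbf B_0\beta\|_1=O(h\sigma/\epsilon)=O(1/h).$$

By (17), the integer vector $\mathbf B_0\xi$ has entries $o(1)$, and so it is zero. Now (10) shows that $g=g_0$ and $\mathbf A(\xi_{g_0}\xi_V)=\mathbf 1$. Thus $\mathbf A$ is solvable, a contradiction. $\blacksquare$

*Proposition 3.8:* Suppose that $\mathbf A$ is solvable and $g_0\in\Omega$. Then there is a nonempty open set of signals in $\mathbb R^T$, with no zero entries, on which every run first selects $V\cup\{g_0\}$ and then all traps in $\Omega$.

*Proof:* Let $\xi\in\{0,1\}^N$ solve $\mathbf A\xi=\mathbf 1$, and put $Y=\{v_i:\xi_i=1\}$ and $Z=V\setminus Y$. Since $\Phi_T$ has full column rank, there is a unique $\mathbf r^*=\Phi\Delta^*$, with $\Delta^*$ supported in $T$, such that $\mathbf z^*_C=\mathbf 1$ and $\mathbf z^*_V=\xi$. By (14), $\Delta^*_{v_i}=(\xi_i-1/h)/\rho_{v_i}\in(-1,1)$, and

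$$z^*_{g_0}=1+2\sigma,\qquad z^*_{g_i}=1+2\eta+\sigma\Delta^*_{v_i}\ \ (i\ge1),\qquad z^*_j=1+\eta\ \ (j\in W).\tag{18}$$

Take $\mathbf y=\mathbf r^*+2\sum_{v\in Z}\phi_v$. Every run passes through four stages.

- *The set $Z$.* The correlations of $\mathbf y$ are $2+O(h/M)$ on $Z$ and $1+O(h/M)$ elsewhere. By Lemma 3.4, this remains true of the unselected indices while only elements of $Z$ have been chosen. Hence $Z$ is selected first, and the residual is then $\mathbf r^*$.
- *The guard $g_0$.* By (18) and $2\eta<\sigma$, it has the unique largest absolute correlation with $\mathbf r^*$.
- *The set $Y$.* Suppose that $Q=Z\cup\{g_0\}\cup Y'$ has been selected, where $Y'\subseteq Y$, and apply Lemma 3.4 to $\mathbf r^*$. Up to $O(h/M)$, the vector $\beta$ is the indicator of $\{g_0\}\cup Y'$. Thus $\Lambda\ge\mu_0/2\ge1/(4M)$ and $\Lambda=o(1)$. The indices in $Y\setminus Y'$ have correlation $1-\Lambda/h+O(h\epsilon)$. All other unselected indices have correlation $1-\Lambda+O(h\epsilon)$, which is smaller. Hence all of $Y$ is selected.
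- *The traps.* The matrix $\mathbf B$ annihilates the indicator of $\{g_0\}\cup Y$. So when $Y'=Y$, (15) shows that the core correlations are $1-\Lambda+O(\epsilon h/M)$. By Lemma 3.6, all traps in $\Omega$ are selected next.

Only finitely many selected sets can occur in these stages. For each of them, an index of the required kind beats all indices of other kinds strictly. These inequalities persist in a neighborhood of the signal in $\mathbb R^T$. Removing the coordinate hyperplanes from that neighborhood completes the proof. $\blacksquare$

*Proof of Theorem 3.1:* Take $\kappa=1-h^2/M$, $\omega\ge\max\{7,3/\gamma\}$ and $\Omega=C\cup J$. By (13), $\mu\le\mu_0+O(\epsilon)$, so

$$1/\mu\ge2M-h^2-2\ge2K-2h^2\ge2K-K^\gamma.$$

If $\mathbf A$ is not solvable, Proposition 3.7 gives (a), since any $K+1$ columns are independent by (12). If $\mathbf A$ is solvable, every run on the signals of Proposition 3.8 selects all of $W$. The selected columns are independent, so by (12) some core index is never selected. The signal is nonzero at that index, which gives (b). $\blacksquare$

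*Proof of Theorem 3.2:* Take $\kappa=0$ and $\omega=7$, and let $\Omega$ consist of $T$, $g_0$ and $s$ traps. Then $\Phi_\Omega$ has full column rank. If $\mathbf A$ is not solvable, Proposition 3.7 gives (a). Otherwise, every run on a signal from Proposition 3.8 selects the $s+1$ indices outside $T$ and must also select all of $T$. This gives (b).

It remains to verify (7). Let $\lambda=(\lambda_j)_{j\in J\cap\Omega}$ and

$$\chi=\|\lambda\|_2^2/M=(1+o(1))(s+1)/K\le1+o(1).$$

By (13), $\Phi_\Omega'\Phi_\Omega-\mathbf I$ differs by $O(1/M)$ in operator norm from

$$\frac1M\begin{bmatrix}\mathbf 0&\mathbf 1\lambda'\\\lambda\mathbf 1'&\lambda\lambda'\end{bmatrix}.$$

This matrix has norm $\sqrt\chi\,(\sqrt\chi+\sqrt{\chi+4})/2\le1.7\sqrt\chi$, and (7) follows. $\blacksquare$

*Corollary 3.9:* For arbitrarily large $K$, there is a matrix satisfying (6) and case (a) of Theorem 3.1 that falls into case (b) when one column outside $T$ is deleted.

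*Proof:* Use the matrix of Theorem 3.1 for an unsolvable $\mathbf A$, and delete $g_0$. Define $\mathbf r^*$ and $\mathbf y$ as in Proposition 3.8, with $\xi=\mathbf 0$. The first stage does not use $\mathbf A\xi=\mathbf 1$. It selects $V$ and leaves the residual $\mathbf r^*$, whose core correlations all equal $1$. By Lemma 3.6, all traps are selected next. Openness and failure follow as before. $\blacksquare$

### C. Optimality

The following algorithm shows that the term $K^\gamma$ in (6) cannot be made much smaller.

*Theorem 3.10:* Suppose that $\mu\le1/(2K-d)$ for an integer $0\le d<2K$. Then whether $E(\Phi,T)\le s$ can be decided by solving at most $2(2n)^{d+2s}$ linear programs of polynomial size.

*Proof:* We use the partial coherence condition of [8, Theorem 3] and include a short derivation. Suppose that $b$ of the first $k$ selections lie outside $T$ and that $\mathbf r^k=\Phi\Delta\ne\mathbf 0$, where $\Delta=\mathbf x-\mathbf x^k$. Put $U=T\cup T^k$. Then

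$$\|\Phi_U'\mathbf r^k\|_1\ge\big(1-(K+b-1)\mu\big)\|\Delta\|_1,$$

and at most $K-k+b$ entries of $\Phi_U'\mathbf r^k$ are nonzero. Every column outside $U$ has absolute correlation at most $\mu\|\Delta\|_1$. Hence the next selection lies in $T$ if $(2K+2b-k-1)\mu<1$, and in particular if $k\ge d+2b$.

An $(s+1)$-th wrong selection must therefore occur within the first $d+2s$ iterations. It suffices to test (8) for all signed sequences of at most that length. $\blacksquare$

For fixed $d$ and $s$, the problem is thus solvable in polynomial time. For $d=K^{o(1)}$ and $s=1$, it is solvable in time $2^{n^{o(1)}}$ times a polynomial in the input length. In this range any $K+1$ columns are independent for large $K$, so case (b) of Theorem 3.1 implies $E(\Phi,T)\ge2$. If that theorem held with $K^{o(1)}$ in place of $K^\gamma$, then 3-SAT would have a subexponential algorithm, contrary to the exponential time hypothesis [15].

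## IV. CONCLUSION

We asked whether the guarantees for OMP with more than $K$ iterations rest on an exact criterion like the ERC. In the first part, we showed that a wrong selection may be the very reason that OMP succeeds, so no condition inherited by submatrices is exact. In the second part, we showed that allowing one wrong selection turns a polynomial-time test into a coNP-complete one. This happens just beyond the classical coherence bound, and also under a strong RIP.

These are worst-case statements. The reduction relies on small, inverse-polynomial differences between correlations, and it says nothing about random sensing matrices. We leave open whether the hardness persists when every selection is allowed a constant relative error.

## APPENDIX A. PROOF OF LEMMA 3.5

*Proof:* Since $\mathbf b_i$ has zero sum and $z_c\le1$ on $C$,

$$\epsilon|\mathbf b_i'\mathbf z_C|\le\epsilon\|\mathbf z_C-\mathbf 1\|_1=M^{-3}(1-\bar z),\qquad i\in J.\tag{19}$$

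For each $i\in J$, the absolute inner products of $\mathbf p_i$ with the other $\mathbf p_{i'}$, $i'\in U\cap J$, sum to $O(\sigma+M/L)=O(M^{-3})$. Applying (14) at the largest entry of $\Delta_{U\cap J}$ in magnitude shows that $\Delta_J=O(1)$. Then (14) gives

$$\Delta_i=z_i-\lambda_i\bar z+O(1/M),\qquad i\in U\cap J,\tag{20}$$

$$z_i=\lambda_i\bar z+O(M^{-3}),\qquad i\in J\setminus U.\tag{21}$$

First, we claim that

$$|z_c|<1-1/M,\qquad c\in C\setminus U.\tag{22}$$

Put $X=\sum_{i\in J}\lambda_i\Delta_i$. By (11), $\mathbf P_C\mathbf r=\Phi_C\mathbf w$ with $\mathbf w=\Delta_C+(X/M)\mathbf 1+\epsilon\mathbf B\Delta_J$. Since $\bar z=\mu_0\mathbf 1'\mathbf w$, we have $z_c=(1+\nu)w_c-\kappa\bar z$. Hence every $c\in C\setminus U$ satisfies

$$z_c=\zeta+O(\epsilon),\qquad\text{where }\zeta=(1+\nu)X/M-\kappa\bar z.$$

Suppose that (22) fails. For the proof of this claim only, we allow $\bar z$ to be negative and change the sign of $\mathbf r$ if necessary, so that $\zeta\ge1-O(1/M)$. Let $\alpha=|C\setminus U|/M$. Averaging over $C$ gives

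$$\bar z\ge2\alpha-1-O(1/M).$$

The set $U$ contains at most $\alpha M+N+1$ traps. By (20), each contributes at most $1-\bar z+O(1/M)$ to $X$. The variables and guards together contribute $O(h)$. Therefore

$$\begin{aligned}\zeta&\le\alpha(1-\bar z)-\kappa\bar z+O(h/M)\\&\le2\alpha(1-\alpha)+\kappa(1-2\alpha)+O(h/M)\\&=\frac{1+\kappa^2-(1-2\alpha-\kappa)^2}2+O(h/M)\\&\le1-\frac{h^2}{2M}+O(h/M),\end{aligned}$$

where the last line uses $\kappa^2\le\kappa\le1-h^2/M$. This contradicts $\zeta\ge1-O(1/M)$ and proves (22).

Next, (22) shows that $j\in J\setminus U$. By (21), $j$ is not a variable and $1-\bar z=O(M^{-3})$. Every core correlation is then at least $1-O(M^{-2})$, so (22) forces $C\subseteq U$.

Consequently $|U\cap J|\le N+1\le h$. The last term of (14), which equals $\langle\mathbf p_j,\mathbf r\rangle$, is thus $O(\sigma)$ if $j$ is a guard and $O(h/L)=o(\eta)$ if $j$ is a trap. From (14), (19) and $|z_j|=1$,

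$$(1-M^{-3})(1-\bar z)\le\lambda_j-1+|\langle\mathbf p_j,\mathbf r\rangle|.\tag{23}$$

Hence $1-\bar z=O(\sigma)$, which proves 1).

Finally, if $j$ is a trap, (23) gives $1-\bar z\le(1+o(1))\eta$. Let $g_i\in\Omega\setminus U$, and suppose that $i=0$ or $v_i\notin U$. Then the last term of (14) vanishes for $g_i$, and

$$z_{g_i}\ge(1+2\eta)\bar z-M^{-3}(1-\bar z)\ge1+\eta-o(\eta)>1.$$

This contradicts $\|\mathbf z_\Omega\|_\infty=1$ and proves 2). $\blacksquare$

## APPENDIX B. PROOF OF LEMMA 3.6

*Proof:* Suppose inductively that the selected set is $Q\cup D$ with $D\subsetneq W\cap\Omega$. Let $\Delta$ be the difference between the signal and the current iterate, so that the residual is $\mathbf r=\Phi\Delta$. Permuting $D$ leaves the normal equations unchanged, so the least squares coefficients on $D$ are equal. Let $q$ be their sum, and let $\bar{\mathbf p}$ be the mean of the $\mathbf p_j$ over $D$. If $D$ is empty, put $q=0$ and $\bar{\mathbf p}=\mathbf 0$. The vector $\bar{\mathbf p}$ is orthogonal to all columns outside $W$. Hence

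$$\mathbf r=\mathbf r^k-q(1+\eta)\mathbf P_Q^\perp\mathbf u-q\bar{\mathbf p},\qquad\bar z=\bar z^k-q(1+\eta)\|\mathbf P_Q^\perp\mathbf u\|_2^2.\tag{24}$$

If $D\ne\emptyset$, orthogonality of $\mathbf r$ to the selected traps gives $(1+\eta)\bar z=q\|\bar{\mathbf p}\|_2^2$. Together with (24), this excludes $q<0$. In all cases, then, $q\ge0$, $\bar z\ge0$ and $\bar z+q\ge\bar z^k\ge\frac12$. In particular, $\bar z+q\ge(1+q)/3$.

Every unselected trap $j$ therefore has

$$z_j=(1+\eta)\bar z+\frac{q\rho_j}{L-1}\ge\bar z+\frac{\bar z+q}{2L}\ge\bar z+\frac{1+q}{6L}.\tag{25}$$

We now bound the other correlations. Put $\epsilon_1=(1+q)\epsilon h/M$. By (9) and $\omega\ge7$, we have $\epsilon_1=o((1+q)/L)$.

The vector $\mathbf u/\mu_0$ has correlation $1$ with each core column and $\lambda_j$ with $\phi_j$ for $j\in J$. Applying (15) to it shows that $\Phi_C'\mathbf P_Q^\perp\mathbf u$ is constant up to $O(\epsilon/M)$. By (24) and the hypothesis,

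$$z_c=\bar z+O(\epsilon_1),\qquad c\in C.\tag{26}$$

It follows that $\epsilon\mathbf b_j'\mathbf z_C=O(\epsilon_1)$ for all $j\in J$.

For $i\ge1$, the variable $v_i$ is selected and $\Delta_{g_i}=0$. So (14) gives $0=\bar z/h+\rho_{v_i}\Delta_{v_i}+O(\epsilon_1)$. Using (14) again with $\sigma/h=2\eta$, we obtain

$$z_{g_i}=(1+2\eta)\bar z+\sigma\Delta_{v_i}+O(\epsilon_1)=\Big(1+2\eta-\frac{2\eta}{\rho_{v_i}}\Big)\bar z+O(\epsilon_1).\tag{27}$$

The factor in parentheses lies in $[0,1]$. The guard $g_0$ is either selected or absent from $\Omega$. By (26) and (27), every column of $\Phi_\Omega$ outside $W$ has absolute correlation at most $\bar z+O(\epsilon_1)$. This is strictly below the bound in (25). $\blacksquare$

## APPENDIX C. RATIONAL AND UNDERDETERMINED MATRICES

Symmetric Gaussian elimination writes a rational positive semidefinite matrix, in polynomial time, as $\sum_id_i\mathbf l_i\mathbf l_i'$ with rational $d_i>0$ and rational vectors $\mathbf l_i$. Write $d_i=a/b=ab/b^2$ with positive integers $a,b$. The binary expansion of $ab$ expresses it as a sum of $O(1+\log ab)$ powers of $4$. So $d_i$ is a sum of that many rational squares $d_{ij}^2$. The matrix with rows $d_{ij}\mathbf l_i'$ is rational and has the prescribed Gram matrix.

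To make the resulting input matrix $\Phi$ underdetermined, we use DeVore's construction [16]. Let $q$ be a power of $4$. The normalized indicators of the graphs of the polynomials of degree at most $2$ over $\mathbb F_q$ form a rational $q^2\times q^3$ matrix $\Psi$. It has unit columns and coherence at most $2/q$. Choose $q$ of polynomial size so that $q\ge100K^2$ and $q^2$ exceeds the number of rows of $\Phi$.

The block diagonal matrix $\Phi\oplus\Psi$ has $m\le2n^{2/3}$. It satisfies (6) if $\Phi$ does. Since $\delta_{9K}(\Psi)\le18K/q$, it satisfies (7) with $\delta_{9K}$ in place of $\delta_n$ if $\Phi$ satisfies (7). A run on $\Phi\oplus\Psi$ interleaves a run on $\Phi$ with a run on $\Psi$. The latter makes no wrong selection on $K$-sparse signals, because $2/q<1/(2K-1)$ [1]. Cases (a) and (b) of both theorems are therefore preserved.
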